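\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\be}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathcal R}
\newcommand{\Pol}{\mathcal P}
\newcommand{\HX}{\mathsf H_X}
\newcommand{\HY}{\mathsf H_Y}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Mac}{\mathrm{Mac}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{When Does Kernel Stochastic Approximation Recover a Green's Function?}
\author{Claude}
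\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel stochastic approximation learns a linear PDE by updating an estimate of its Green's function in a reproducing kernel Hilbert space (RKHS). Green's functions are singular on the diagonal and rarely belong to this space, in which case the existing theory guarantees good predictions but not recovery. We ask whether the estimates themselves converge in $L^2$. For product kernels, convergence holds for every input distribution and every output factor if and only if the adjoint of the solution operator, as a map into the RKHS of the input factor, lies in the Macaev ideal. For second-order elliptic equations in dimension $d\le3$ and a Mat\'ern factor of Sobolev order $s$, the Green's function is therefore always recovered when $s<2$. When $s\ge2$, the error is unbounded for a generic input covariance, even without noise. A non-product Sobolev kernel removes this threshold. Failure also occurs for standard inputs: for the Gaussian kernel, the one-dimensional Poisson equation, and input covariance $(a^2-\Delta)^{-\tau}$ with integer $\tau$, the mean squared error after $T$ steps has the exact order $(\log T/\log\log T)^{2\tau-5}$. For $\tau\ge3$ it tends to infinity while the prediction error tends to zero.
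\end{abstract}

\section{Introduction}

Let $D_X$ and $D_Y$ be bounded Euclidean domains, and put $\HX:=L^2(D_X)$ and $\HY:=L^2(D_Y)$. We identify $G\in L^2(D_Y\times D_X)$ with the operator $(Gf)(y)=\int G(y,x)f(x)\,\mathrm dx$, so that its $L^2$ norm is the Hilbert--Schmidt norm $\|G\|_{\HS}$. We observe independent pairs $(f_t,u_t)$ from a distribution $\rho$ on $\HX\times\HY$ with $\be[u\mid f]=G^\dagger f$. In the main application, $f$ is a forcing term, $u$ is a noisy solution of a linear PDE, and $G^\dagger$ is the Green's function. Write $\Sigma:=\be[f\otimes f]$ for the input covariance.

Given a scalar kernel $k$ on $D_Y\times D_X$ with integral operator $L_k$, Yang and Shi \cite[Section 3.1]{YS} estimate $G^\dagger$ by
\begin{equation}\label{alg}
G_1:=0,\qquad G_{t+1}:=G_t-\eta_tL_k\big((G_tf_t-u_t)\otimes f_t\big),
\end{equation}
where $(v\otimes f)(y,x)=v(y)f(x)$. They show that \eqref{alg} is stochastic gradient descent for an operator-valued kernel, and they obtain rates for the prediction error $\be\|(G_{T+1}-G^\dagger)\Sigma^{1/2}\|_{\HS}^2$. These rates allow $G^\dagger$ to lie outside the hypothesis space $\G_k:=\ran L_k^{1/2}$. The \emph{recovery error}
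\[
\R_T:=\be\,\|G_{T+1}-G^\dagger\|_{\HS}^2
\]
is controlled in \cite{YS} only when $G^\dagger\in\G_k$. That hypothesis usually fails. In two or three dimensions, the Green's function of a second-order elliptic operator is unbounded, so it belongs to $\G_k$ for no bounded kernel $k$. This leads to our question: \emph{when $G^\dagger\notin\G_k$, do the iterates \eqref{alg} converge to the Green's function?} The answer matters whenever the estimate is interpreted physically or applied to inputs from another distribution.

The mean of \eqref{alg} is driven by $L_k(I\otimes\Sigma)$, a product of two positive operators that need not commute. Each step is a contraction in the prediction norm and in the norm of $\G_k$. The $L^2$ norm lies between these two, but in general it is not an interpolation norm for them. The misspecification bounds of \cite{YS} therefore do not decide the question.

The closest earlier results are the following. Stepaniants \cite{St} introduced RKHS estimators of Green's functions and bounded their prediction error. In functional linear regression, $L^2$ rates for the slope are known when it lies in the RKHS, or when the kernel and covariance operators commute \cite{YC,BMS,GSS}. In inverse problems, oversmoothing penalties are analyzed under link conditions between the two operators \cite{Na,MT}, and Seidman \cite{Se} constructed a problem for which least-squares projection diverges. Chen, Du, Ren, and Zhou \cite{CDRZ} bound the best kernel approximation of a Green's operator and leave the estimation error aside. Recovery guarantees for other estimators appear in \cite{BT,MMS,CS}. In ordinary regression, where the error is measured in the prediction norm, a misspecified Gaussian kernel can even be minimax optimal \cite{LR}. We know of no criterion for recovery outside the RKHS without a relation between kernel and covariance, and of no divergence result for the Green's function of a specific equation.

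Our contributions are as follows.
\begin{itemize}
\item For product kernels, we characterize the targets that are recovered from every input distribution (Theorem \ref{thm1}). The criterion is membership in the Macaev ideal, which is much weaker than $G^\dagger\in\G_k$. For elliptic equations and Mat\'ern factors it gives the sharp threshold $s=2$ (Corollary \ref{cor}).
\item We give a non-product kernel of arbitrarily high Sobolev order that recovers smooth elliptic problems from every input distribution (Theorem \ref{thm2}). Product kernels of that smoothness cannot do so.
\item For the Gaussian kernel and the Poisson equation, the pair used in the motivating example of \cite{St}, we find the exact order of $\R_T$ under Mat\'ern-type inputs (Theorem \ref{thm3}). The estimates diverge as soon as the inputs are moderately smooth.
\end{itemize}
The proofs use three known ideas: triangular truncation and its relation to the Macaev ideal \cite{GK,KP}, the loss of derivatives in polynomial projections \cite{CQ}, and the operator second-moment induction of \cite[Proposition 4.11]{YS}.

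Section \ref{sec2} states the results and Section \ref{sec3} applies them. Section \ref{sec4} proves the theorems from auxiliary results, which are proved in the Appendix.

\section{Main Theoretical Results}\label{sec2}

\subsection{Notation and Mathematical Preliminaries}

The symbols $\langle\cdot,\cdot\rangle$, $\perp$, and $\dist$ refer to $L^2$, and $\|\cdot\|$ is the $L^2$ norm or the operator norm. We write $\lesssim$ and $\asymp$ for inequalities with constants independent of $T$ and of all running indices. A positive semidefinite kernel $k$ is \emph{admissible} if $L_k$ is injective and $\Tr L_k\le1$. The space $\G_k$ has the norm $\|L_k^{1/2}a\|_{\G_k}:=\|a\|$. For kernels $k_X$ on $D_X$ and $k_Y$ on $D_Y$ we write $L_X,\G_X$ and $L_Y,\G_Y$. The eigenpairs of $L_Y$ are $(\mu_j,\psi_j)_{j\ge0}$, in nonincreasing order. We call $\rho$ \emph{admissible} if it satisfies the following assumption.

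\begin{assumption}\label{a1}
The operator $\Sigma$ is injective. For some $\sigma\ge0$, almost surely $\|f\|\le1$, $\be[u\mid f]=G^\dagger f$, and $\be[\|u-G^\dagger f\|^2\mid f]\le\sigma^2$.
\end{assumption}

These are the identifiability, boundedness, and conditional noise conditions of \cite{YS}. The bounds by one are normalizations, since rescaling $k$ or $f$ amounts to changing the step sizes. Fix $0<\eta\le1/2$ and $0<\theta<1$. All results hold both in the online setting $\eta_t=\eta t^{-\theta}$ and in the finite-horizon setting $\eta_t=\eta T^{-\theta}$. We say that \emph{$k$ recovers $G^\dagger$} if $\R_T\to0$ for every admissible $\rho$.

Let $\mathfrak S_X$ be the set of nonnegative operators on $\HX$ with trace at most one, and define $\mathfrak S_Y$ likewise. Both are complete in the trace norm. Every injective $\Sigma\in\mathfrak S_X$ comes from an admissible noise-free $\rho$: take a Karhunen--Lo\`eve series with independent random signs. A property holds for \emph{generic} $\Sigma$ if it holds on a dense $G_\delta$ subset of $\mathfrak S_X$.

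A compact operator $X$ with singular values $s_1\ge s_2\ge\cdots$ belongs to the \emph{Macaev ideal} if
\[
\|X\|_{\Mac}:=\sum_{n\ge1}\frac{s_n}{n}<\infty .
\]
This ideal contains every Schatten class $\mathcal S_p$ with $p<\infty$.

\subsection{Recovery from Every Input Distribution}

A product kernel $k=k_Y\otimes k_X$ induces the separable operator-valued kernel $K(f,f')=\langle L_Xf,f'\rangle L_Y$.

\begin{theorem}\label{thm1}
Let $k_X$ be admissible and $G^\dagger\in L^2(D_Y\times D_X)$. The following are equivalent:
\begin{itemize}
\item[(a)] $k_Y\otimes k_X$ recovers $G^\dagger$ for every admissible $k_Y$;
\item[(b)] $(G^\dagger)^*$ maps $\HY$ into $\G_X$, and $(G^\dagger)^*:\HY\to\G_X$ belongs to the Macaev ideal.
\end{itemize}
If (b) fails, then $\limsup_T\R_T=\infty$ for some admissible $k_Y$ and some admissible noise-free $\rho$. If $(G^\dagger)^*$ is not even a compact map into $\G_X$, then for every admissible $k_Y$ and generic $\Sigma$, we have $\limsup_T\R_T=\infty$ for all admissible $\rho$ with covariance $\Sigma$.
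\end{theorem}

For comparison, $G^\dagger\in\G_k$ forces the map in (b) to be Hilbert--Schmidt, and also requires smoothness in the output variable. For a rank-one target $v\otimes g$, condition (b) just says $g\in\G_X$. The gain in input regularity is thus specific to operators of infinite rank.

Our second result uses a kernel that does not factor. Given admissible $k_X$ and $k_Y$, define $k$ by
\begin{equation}\label{sumkernel}
L_k(\psi_j\otimes g):=\psi_j\otimes L_jg,\qquad L_j:=\mu_jL_X(\mu_jI+L_X)^{-1}.
\end{equation}
Equivalently, $L_k^{-1}=L_Y^{-1}\otimes I+I\otimes L_X^{-1}$. The induced kernel $K(f,f')=\sum_j\langle L_jf,f'\rangle\,\psi_j\otimes\psi_j$ is not separable.

\begin{theorem}\label{thm2}
Suppose that the kernel \eqref{sumkernel} is admissible. If $(G^\dagger)^*$ restricts to a Hilbert--Schmidt operator from $\G_Y$ to $\G_X$, then $k$ recovers $G^\dagger$.
\end{theorem}

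Here $(G^\dagger)^*$ is applied only to smooth functions, whereas (b) requires it to map all of $L^2$ into $\G_X$.

\subsection{The Recovery Error of the Gaussian Kernel}

Theorem \ref{thm1} does not say whether any familiar covariance causes divergence. To answer this, let $D_X=D_Y=(-1,1)$. Give $\C:=\ran\Sigma^{1/2}$ the norm $\|\Sigma^{1/2}a\|_{\C}:=\|a\|$.

\begin{assumption}\label{a2}
For some integer $\tau\ge1$, we have $H_0^\tau\subset\C\subset H^\tau$ and $\|\cdot\|_{\C}\asymp\|\cdot\|_{H^\tau}$ on $\C$. Moreover, for some $c_\Sigma>0$,
\[
\big|\langle v,\chi\rangle_{\C}-c_\Sigma\langle v^{(\tau)},\chi^{(\tau)}\rangle\big|\lesssim\|v\|_{H^{\tau-1}}\|\chi\|_{H^\tau},\qquad v\in H_0^\tau,\ \chi\in\C .
\]
\end{assumption}

This covers the usual Mat\'ern-type covariances; see Subsection \ref{inputs}.

\begin{theorem}\label{thm3}
Let $k(y,x,y',x')=\frac14e^{-\gamma(y-y')^2-\gamma(x-x')^2}$ with $\gamma>0$. Let $G^\dagger$ be the Green's function of $-u''+qu=f$, $u(\pm1)=0$, where $q\in L^\infty$ and the problem is uniquely solvable. Under Assumptions \ref{a1} and \ref{a2}, as $T\to\infty$ the prediction error tends to zero and
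\[
\R_T\asymp\Big(\frac{\log T}{\log\log T}\Big)^{2\tau-5}.
\]
Moreover, $\|G_{T+1}-G^\dagger\|_{\HS}^2/\R_T\to1$ in probability. Thus $G_{T+1}\to G^\dagger$ if $\tau\le2$, and $\|G_{T+1}\|_{\HS}\to\infty$ if $\tau\ge3$, both in probability.
\end{theorem}

The exponent does not depend on the bandwidth, the noise level, or $\theta$. The mechanism resembles the Runge phenomenon. After $T$ steps the estimate behaves like a least-squares fit, in a negative Sobolev norm, by polynomials of degree $N\asymp\log T/\log\log T$. This fit has boundary layers of width $N^{-2}$, which the prediction norm hardly sees.

\section{Discussion and Examples}\label{sec3}

\subsection{Elliptic Green's Functions}

Let $D_X=D_Y=D\subset\mathbb R^d$ be smooth, with $d\le3$. Let $G^\dagger$ be the Dirichlet Green's function of an invertible, self-adjoint, uniformly elliptic operator of second order with coefficients in $C^\infty(\overline D)$. A \emph{Mat\'ern kernel of order $s>d/2$} is one whose RKHS is $H^s(D)$. All kernels below are scaled to be admissible.

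\begin{corollary}\label{cor}
\begin{itemize}
\item[(1)] If $k_X$ is a Mat\'ern kernel of order $s<2$, then $k_Y\otimes k_X$ recovers $G^\dagger$ for every admissible $k_Y$.
\item[(2)] Suppose $\G_X\subset H^2(D)$, as for Mat\'ern kernels of order $s\ge2$ and Gaussian kernels. Then for every admissible $k_Y$ and generic $\Sigma$, the kernel $k_Y\otimes k_X$ gives $\limsup_T\R_T=\infty$.
\item[(3)] If $k_X=k_Y$ is a Mat\'ern kernel of any order $s>d$, then the kernel \eqref{sumkernel} recovers $G^\dagger$.
\end{itemize}
\end{corollary}

\begin{proof}
By elliptic regularity, $G^\dagger=(G^\dagger)^*$ is an isomorphism from $H^a$ onto $H^{a+2}\cap H_0^1$ for $a\ge0$. The embedding $H^{a+b}\hookrightarrow H^a$ has singular values $O(n^{-b/d})$ \cite{ET}. In (1), the map $G^\dagger:L^2\to H^s$ therefore has singular values $O(n^{-(2-s)/d})$, and Theorem \ref{thm1} applies. In (2), the map $G^\dagger:L^2\to H^2$ is not compact, so $G^\dagger$ is not a compact map into $\G_X$. In (3), we have $\Tr L_k\le(\sum_j\mu_j^{1/2})^2<\infty$. The singular values of $G^\dagger:H^s\to H^s$ are $O(n^{-2/d})$, which is square summable, so Theorem \ref{thm2} applies.
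\end{proof}

\begin{remark}
The divergence in (2) coexists with polynomial prediction rates. Let $k_Y=k_X$ be Mat\'ern of order $s\ge2$, and let $0<2\beta s<2-d/2$. Then $L_X^{-\beta}G^\dagger$ is Hilbert--Schmidt. By symmetry and the Cauchy--Schwarz inequality, $G^\dagger\in\ran L_k^{\beta/2}$. Interpolating the map that sends $G$ to $f\mapsto Gf$ and using \cite[Theorem 2.3]{YS}, we obtain the source condition of \cite{YS} with $r=\beta/2$, for every admissible $\rho$. Hence \cite[Theorem 2.4]{YS} applies when $\eta$ is small.
\end{remark}

\subsection{Standard Inputs and the Scope of the Results}\label{inputs}

Let $\Sigma$ be a multiple of $(a^2-\Delta)^{-\tau}$ on $(-1,1)$, with $a>0$ and periodic, Dirichlet, or Neumann conditions. Then $\C$ is a closed subspace of $H^\tau$ containing $H_0^\tau$, and $\langle v,\chi\rangle_{\C}$ is a multiple of $\sum_{i=0}^\tau\binom\tau ia^{2(\tau-i)}\langle v^{(i)},\chi^{(i)}\rangle$. So Assumption \ref{a2} holds. For the stationary Mat\'ern covariance of smoothness $\tau-1/2$ we have $\C=H^\tau$, and extending $v\in H_0^\tau$ by zero gives the same formula. As an example, the experiments in \cite{YS} use the covariance $(9-\Delta)^{-4}$. Its one-dimensional version gives $\R_T\asymp(\log T/\log\log T)^3$.

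This growth is slow, and Theorem \ref{thm3} is an asymptotic statement in one dimension. Theorems \ref{thm1} and \ref{thm2} give no rates. Theorem \ref{thm2} uses the exact form \eqref{sumkernel}, and we do not claim it for other kernels with an equivalent norm.

\section{Proof of the Main Theorems}\label{sec4}

We first state the auxiliary results, whose proofs are in the Appendix. Put $\bar G_t:=\be G_t$ and, for $t\le T$,
\[
S_t:=\sum_{i\le t}\eta_i,\qquad F_t(\lambda):=1-\prod_{i\le t}(1-\eta_i\lambda).
\]
Then $S_T\asymp T^{1-\theta}$. On $[0,1]$ the function $F_t$ is nondecreasing, and
\begin{equation}\label{filter}
0\le F_t(\lambda)\le\min\{1,S_t\lambda\},\qquad e^{-2S_t\lambda}\le1-F_t(\lambda)\le e^{-S_t\lambda}.
\end{equation}
Taking expectations in \eqref{alg} gives $\bar G_{t+1}=\bar G_t-\eta_tL_k((\bar G_t-G^\dagger)\Sigma)$. All our kernels satisfy $L_k(\psi_j\otimes g)=\psi_j\otimes L_jg$, with $L_j=\mu_jL_X$ in the product case. Hence
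\begin{equation}\label{rows}
\bar G_{t+1}^*\psi_j=F_t(L_j\Sigma)g_j,\qquad g_j:=(G^\dagger)^*\psi_j .
\end{equation}

\begin{lemma}[Error Decomposition]\label{var}
For admissible $k$ and $\rho$, we have $\R_T=\|\bar G_{T+1}-G^\dagger\|_{\HS}^2+\be\|G_{T+1}-\bar G_{T+1}\|_{\HS}^2$ and
\[
\be\|G_{T+1}-\bar G_{T+1}\|_{\HS}^2\lesssim\Big(\sigma^2+\max_{t\le T}\|\bar G_t-G^\dagger\|_{\HS}^2\Big)T^{-\min\{\theta,1-\theta\}}\log(T+1).
\]
\end{lemma}

The next two propositions give the two directions of Theorem \ref{thm1}.

\begin{proposition}\label{schur}
Let $(a_n)$ be an orthonormal basis of $\HX$ and let $\lambda_n\in(0,1]$. Let $\mathcal M_t$ multiply each entry $\langle a_n,X\psi_j\rangle$ of $X:\HY\to\HX$ by $F_t(\lambda_n\mu_j)$. If $\|X\|_{\Mac}<\infty$, then $\|\mathcal M_tX\|\lesssim\|X\|_{\Mac}$ for $t\le T$, and $\|\mathcal M_TX-X\|\to0$.
\end{proposition}

For a product kernel the mean recursion is
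\begin{equation}\label{mean}
\bar G_{t+1}=\bar G_t-\eta_tL_Y(\bar G_t-G^\dagger)\Sigma L_X .
\end{equation}
It is defined for all $(L_Y,\Sigma)\in\mathfrak S_Y\times\mathfrak S_X$, injective or not. For $B>0$, let $\mathcal O_B$ be the set of pairs with $\sup_T\|\bar G_{T+1}\|_{\HS}>B$.

\begin{proposition}\label{dense}
If $(G^\dagger)^*$ is not a compact map into $\G_X$, then $\{\Sigma:(L_Y,\Sigma)\in\mathcal O_B\}$ is dense in $\mathfrak S_X$ for every injective $L_Y$. If it is compact but not in the Macaev ideal, then $\mathcal O_B$ is dense in $\mathfrak S_Y\times\mathfrak S_X$.
\end{proposition}

The remaining three results are in the setting of Theorem \ref{thm3}. There $L_X=L_Y=:L$ has kernel $\frac12e^{-\gamma(x-x')^2}$, and we write $\G:=\G_X$. Let $\Pol_n$ be the polynomials of degree at most $n$, and put
\[
\omega(x):=e^{-\gamma x^2},\qquad V_n:=\omega\Pol_n,\qquad \delta_n:=\frac{(\gamma/2)^{n/2}}{\sqrt{n!}},\qquad \nu_n:=n^{-2\tau}\delta_n^2 .
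\]
Here $V_{-1}=\{0\}$, and a power $n^a$ of an index means $\max\{n,1\}^a$. Since $n!/m!\ge(n/e)^{n-m}$ for $m\le n$, we have, for every $R>1$,
\begin{equation}\label{decay}
\frac{\nu_n}{\nu_m}\le\frac{\delta_n^2}{\delta_m^2}\le C_RR^{m-n}\quad(m\le n),\qquad \frac{\nu_{n+1}}{\nu_n}\asymp\frac{\delta_{n+1}^2}{\delta_n^2}\asymp n^{-1}.
\end{equation}
A matrix $(c_{mn})$ is \emph{almost banded} if $|c_{mn}|\le C_RR^{-|m-n|}$ for every $R>1$. This property is preserved by matrix products and by multiplying the entries by $m^an^{-a}$.

Let $e_n=\omega p_n$ be the orthonormal basis of $L^2$ in which $p_n$ has degree $n$ and positive leading coefficient, and put $\hat g_n:=\langle g,e_n\rangle$. Let $\langle g,h\rangle_\Sigma:=\langle\Sigma g,h\rangle$. For this inner product, let $(\phi_n)$ be the Gram--Schmidt orthonormalization of $(e_n)$, and let $P_n$ be the orthogonal projection onto $V_n$. Finally, let $\Gamma$ be the Green's operator for $q=0$, and write $G_{jm}:=\langle\psi_j,Ge_m\rangle$ for any operator $G$.

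\begin{lemma}\label{gauss}
\begin{itemize}
\item[(1)] $\|g\|_{\G}\lesssim\delta_n^{-1}\|g\|$ for $g\in V_n$, and $\dist(g,V_{n-1})\lesssim\delta_n\|g\|_{\G}$ for $g\in\G$. Also $\mu_j\asymp\delta_j^2$.
\item[(2)] The matrix $(j^2\Gamma_{jm})$ is almost banded. As $j\to\infty$, we have $|\Gamma_{j,j+2}|\asymp j^{-2}$ and $\dist(\Gamma\psi_j,V_{j+2})=o(j^{-2})$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{proj}
Put $\beta_n(g):=\sum_{m>n}2^{n-m}|\hat g_m|+n^{-1/2}\dist(g,V_n)$. Then:
\begin{itemize}
\item[(1)] $\|g\|_\Sigma\lesssim n^{-\tau}\|g\|$ for $g\perp V_{n-1}$, and $\langle e_n,\phi_n\rangle_\Sigma\asymp n^{-\tau}$;
\item[(2)] $\|g-P_ng\|\lesssim n^{\tau-1/2}\beta_n(g)$ for $g\in L^2$;
\item[(3)] $\|a\phi_n+a'\phi_{n-1}\|\asymp(|a|+|a'|)\,n^{2\tau-1/2}$ for $n\ge1$ and $a,a'\in\mathbb R$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{cut}
Let $0<\mu\le1$, $t\le T$, $\F:=F_t(\mu L\Sigma)$, and $\xi_m:=S_t\mu\nu_m$. The following hold uniformly in $\mu$, $t$, and $T$.
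\begin{itemize}
\item[(1)] The operator $\F$ is a symmetric contraction for $\langle\cdot,\cdot\rangle_\Sigma$, and
\[
\|\F\phi_m\|_\Sigma^2\lesssim\xi_m,\qquad\|(I-\F)\phi_m\|_\Sigma^2\lesssim\xi_m^{-1},\qquad\langle(I-\F)\phi_m,\phi_m\rangle_\Sigma\ge e^{-C\xi_m}.
\]
For $g\in L^2$, the expansion of $\F g$ in $(\phi_m)$ converges in $L^2$.
\item[(2)] Let $n$ be the largest index with $\xi_n\ge1$, or $-1$ if there is none. Then
\[
\|g-\F g\|^2\lesssim n^{2\tau-1}\sum_m2^{-|m-n|}\hat g_m^2+n^{2\tau-2}\sum_{m>n}\hat g_m^2 .
\]
\end{itemize}
\end{proposition}

We now prove the theorems.

\begin{proof}[Proof of Theorem \ref{thm1}]
Assume (b), so that $(G^\dagger)^*=L_X^{1/2}X$ with $\|X\|_{\Mac}<\infty$. The operator $C:=L_X^{1/2}\Sigma L_X^{1/2}$ is compact and injective. Let $(\lambda_n,a_n)$ be its eigenpairs. Since $L_X\Sigma L_X^{1/2}=L_X^{1/2}C$, formula \eqref{rows} gives $\bar G_{t+1}^*=L_X^{1/2}\mathcal M_tX$. As $\|L_X^{1/2}\|_{\HS}\le1$,
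\[
\|\bar G_{t+1}-G^\dagger\|_{\HS}\le\|\mathcal M_tX-X\|.
\]
By Proposition \ref{schur}, the right side is uniformly bounded, and it tends to zero for $t=T\to\infty$. Lemma \ref{var} yields (a).

For the converse, note that $\bar G_{T+1}$ is a polynomial in $(L_Y,\Sigma)$, so $\mathcal O_B$ is open. The injective operators are dense in $\mathfrak S_X$. They form a $G_\delta$ set, because $\Sigma$ is injective exactly when $\inf_m\|(I+m\Sigma)^{-1}a\|=0$ for each $a$ in a fixed orthonormal basis. The same holds in $\mathfrak S_Y$. Intersect these sets with the dense open sets of Proposition \ref{dense} for $B=1,2,\dots$, and apply Baire's theorem. Since $\R_T\ge\|\bar G_{T+1}-G^\dagger\|_{\HS}^2$, both divergence claims follow. In particular, (a) implies (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We have $g_j\in\G_X$, so $g_j=L_j^{1/2}a_j$ with $\|a_j\|^2=\mu_j^{-1}\|g_j\|^2+\|g_j\|_{\G_X}^2$. Put $C_j:=L_j^{1/2}\Sigma L_j^{1/2}$. By \eqref{rows} and $\|L_j\|\le\mu_j$,
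\[
\|\bar G_{t+1}-G^\dagger\|_{\HS}^2=\sum_j\big\|L_j^{1/2}(I-F_t(C_j))a_j\big\|^2\le\sum_j\mu_j\|(I-F_t(C_j))a_j\|^2 .
\]
The $j$th term is at most $\|g_j\|^2+\|(G^\dagger)^*(\mu_j^{1/2}\psi_j)\|_{\G_X}^2$. This is summable because $(\mu_j^{1/2}\psi_j)$ is an orthonormal basis of $\G_Y$. Since $C_j$ is injective, each term tends to zero for $t=T\to\infty$. Dominated convergence and Lemma \ref{var} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $T$ be large, $N:=\log T/\log\log T$, and $\F_j:=F_T(\mu_jL\Sigma)$. By \eqref{rows}, the bias for a target $G$ is the seminorm
\[
\mathcal B(G):=\Big(\sum_j\|(I-\F_j)G^*\psi_j\|^2\Big)^{1/2}.
\]
Let $n_j$ be the index in Proposition \ref{cut}(2) for $\F_j$. It is nonincreasing in $j$. Both $\log\mu_m^{-1}$ and $\log\nu_m^{-1}$ equal $m\log m+O(m)$ as $m\to\infty$. Hence $n_j\lesssim N$ for all $j$, and $n_j\ge2cN$ for $j\le cN$, where $c:=(1-\theta)/4$. Proposition \ref{cut}(2) gives
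\begin{equation}\label{upper}
\mathcal B(G)^2\lesssim N^{2\tau-1}\sum_{j,m}2^{-|m-n_j|}G_{jm}^2+N^{2\tau-2}\sum_{\max\{j,m\}>cN}G_{jm}^2 .
\end{equation}

\emph{Upper bound for $\Gamma$.} By Lemma \ref{gauss}(2), the second sum is $O(N^{-3})$, and the first is $\lesssim\sum_jj^{-4}2^{-|j-n_j|}$. The integers $j-n_j$ are strictly increasing in $j$, and $|j-n_j|\ge cN$ for $j\le cN$. So the first sum is $O(N^{-4})$, and $\mathcal B(\Gamma)^2\lesssim N^{2\tau-5}$.

\emph{Lower bound for $\Gamma$.} Let $\Lambda$ be a constant, chosen below. Let $j$ be the largest index with $S_T\mu_{j-1}\nu_{j+1}>\Lambda$, so that $j\asymp N$. Put $n:=j+2$, $g:=j^2\Gamma\psi_j$, $\F:=\F_j$, and $\xi_m:=S_T\mu_j\nu_m$. Since $\mu_j\nu_j\asymp\mu_{j-1}\nu_{j+1}$,
\[
\xi_n\le\Lambda,\qquad\xi_{n-2}\ge c_0\Lambda,\qquad\xi_{n+1}\to0 .
\]
Here and below, $c_0,c_1,c_2,C_1$ are positive and independent of $\Lambda$. Lemma \ref{gauss}(2) gives $|\hat g_n|\asymp1$ and $\dist(g,V_n)\to0$. With Proposition \ref{proj}, we obtain
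\[
\|g\|_\Sigma\le\sum_m|\hat g_m|\,\|e_m\|_\Sigma\lesssim n^{-\tau},\qquad\|g-P_ng\|=o(n^{\tau-1/2}),
\]
and
\[
|\langle g,\phi_n\rangle_\Sigma|=|\hat g_n|\langle e_n,\phi_n\rangle_\Sigma+o(n^{-\tau})\ge c_2n^{-\tau}.
\]
Write $g-\F g=(g-P_ng)+\sum_mr_m\phi_m$, where $r_m:=\langle g,(P_n-\F)\phi_m\rangle_\Sigma$. By Proposition \ref{cut}(1), $|r_m|\lesssim n^{-\tau}\xi_m^{-1/2}$ for $m\le n$, and $|r_m|\lesssim n^{-\tau}\xi_m^{1/2}$ for $m>n$. Bound the pair of terms $m=n-1,n$ from below by Proposition \ref{proj}(3), and sum the others using \eqref{decay}. This gives
\begin{equation}\label{lower}
n^{1/2-\tau}\|g-\F g\|\ge c_1n^\tau|r_n|-C_1\xi_{n-2}^{-1/2}-o(1).
\end{equation}
Choose $\Lambda$ so that $C_1(c_0\Lambda)^{-1/2}\le c_1c_2/2$.

If $\xi_n\le n^{-1/2}$, then $\|\F\phi_n\|_\Sigma=o(1)$. Thus $n^\tau|r_n|\ge c_2-o(1)$, and the right side of \eqref{lower} is at least $c_1c_2/2-o(1)$.

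If $\xi_n>n^{-1/2}$, then $\xi_{n-1},\xi_{n-2}\gtrsim n^{1/2}$. By the symmetry of $\F$,
\[
\sum_{m\ne n}\langle\F\phi_n,\phi_m\rangle_\Sigma^2\lesssim\sum_{m<n}\xi_m^{-1}+\sum_{m>n}\xi_m=o(1).
\]
Hence $r_n=\langle(I-\F)\phi_n,\phi_n\rangle_\Sigma\langle g,\phi_n\rangle_\Sigma+o(n^{-\tau})$, and the right side of \eqref{lower} is at least $c_1c_2e^{-C\Lambda}-o(1)$.

In both cases, $\mathcal B(\Gamma)\ge j^{-2}\|g-\F g\|\gtrsim N^{\tau-5/2}$.

\emph{The potential.} Put $W:=G^\dagger-\Gamma=-\Gamma qG^\dagger=-G^\dagger q\Gamma$. The matrices $(j^2\Gamma_{jm})$ and $(m^2\Gamma_{jm})$ are bounded on $\ell^2$, while $qG^\dagger$ and $G^\dagger q$ are Hilbert--Schmidt. Therefore $\sum_{j,m}(j^4+m^4)W_{jm}^2<\infty$. By \eqref{upper}, $\mathcal B(W)^2\lesssim N^{2\tau-1}(2^{-cN}+o(N^{-4}))$. It follows that $\mathcal B(G^\dagger)^2\asymp N^{2\tau-5}$.

\emph{Fluctuations.} Proposition \ref{cut}(2) also gives $\max_{t\le T}\|\bar G_t-G^\dagger\|_{\HS}^2\lesssim N^{2\tau-1}$. By Lemma \ref{var}, $\be\|G_{T+1}-\bar G_{T+1}\|_{\HS}^2$ is bounded by a negative power of $T$. This proves the order of $\R_T$ and, by Chebyshev's inequality, the convergence in probability. The squared bias in the prediction norm is $\sum_j\|(I-F_T(\mu_j\Sigma^{1/2}L\Sigma^{1/2}))\Sigma^{1/2}g_j\|^2$. It tends to zero by dominated convergence, and hence so does the prediction error.
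\end{proof}

\appendix
\section*{Appendix}

Appendix \ref{appA} proves the results for general kernels, and Appendix \ref{appB} proves those for the Gaussian kernel.

\section{Proofs of Lemma \ref{var} and Propositions \ref{schur} and \ref{dense}}\label{appA}

\begin{proof}[Proof of Lemma \ref{var}]
The identity is the bias--variance decomposition. Write $G_t=L_k^{1/2}w_t$, and define
\[
E_fw:=(L_k^{1/2}w)f,\qquad A_f:=E_f^*E_f,\qquad C:=\be A_f .
\]
Then $0\preceq A_f\preceq I$. The centered iterate $\Delta_t:=w_t-\be w_t$ satisfies
\[
\Delta_{t+1}=(I-\eta_tA_{f_t})\Delta_t+\eta_t(\zeta_t-\be\zeta_t),\qquad\zeta_t:=E_{f_t}^*(u_t-\bar G_tf_t).
\]
With $B:=\sigma^2+\max_{t\le T}\|\bar G_t-G^\dagger\|_{\HS}^2$, Assumption \ref{a1} gives $\be[\zeta_t\otimes\zeta_t]\preceq BC$. Since $\Delta_t$ is centered and independent of $(f_t,u_t)$, its covariance $\Xi_t$ obeys
\[
\Xi_{t+1}\preceq\be[(I-\eta_tA_f)\Xi_t(I-\eta_tA_f)]+\eta_t^2BC .
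\]
If $\Xi_t\preceq BI$, the right side is at most $BI-2\eta_t(1-\eta_t)BC$. By induction, $\Xi_t\preceq BI$ for all $t$. Hence $\be[(A_f-C)\Xi_t(A_f-C)]\preceq BC$, and
\[
\Xi_{t+1}\preceq(I-\eta_tC)\Xi_t(I-\eta_tC)+2\eta_t^2BC .
\]
Iterating and using $\Tr L_k\le1$, we find
\[
\be\|G_{T+1}-\bar G_{T+1}\|_{\HS}^2=\Tr(L_k\Xi_{T+1})\le2B\sup_{0\le\lambda\le1}\sum_{t\le T}\eta_t^2\lambda\prod_{t<i\le T}(1-\eta_i\lambda)^2 .
\]
The sum $\sum_t\eta_t\lambda\prod_{i>t}(1-\eta_i\lambda)$ telescopes and is at most one. So the terms with $t>T/2$ contribute $O(T^{-\theta})$. For $t\le T/2$ we have $\lambda\prod_{i>t}(1-\eta_i\lambda)^2\le(\sum_{i>t}\eta_i)^{-1}\lesssim T^{\theta-1}$. The bound $\sum_{t\le T}\eta_t^2\lesssim T^{\max\{1-2\theta,0\}}\log(T+1)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{schur}]
We use Macaev's theorem in the following form \cite{GK,Da}. For any real sequences $(\alpha_n)$ and $(\alpha'_j)$, the map that keeps the entries with $\alpha_n>\alpha_j'$ and erases the others has norm at most $cp$ on $\mathcal S_p$. Here $2\le p<\infty$ and $c$ is absolute. Since
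\[
F_t(\lambda_n\mu_j)=\int_0^1\mathbf 1\{\lambda_n>\lambda/\mu_j\}\,F_t'(\lambda)\,\mathrm d\lambda,
\]
with $F_t'\ge0$ and $\int_0^1F_t'\le1$, the same bound holds for $\mathcal M_t$. Taking $p=2+\log m$ gives $\|\mathcal M_tX_m\|\lesssim1+\log m$ for every partial isometry $X_m$ of rank $m$. The singular value decomposition writes $X=\sum_m(s_m-s_{m+1})X_m$ with such $X_m$. Therefore
\[
\|\mathcal M_tX\|\lesssim\sum_m(s_m-s_{m+1})\sum_{n\le m}\frac1n=\|X\|_{\Mac}.
\]
For $X$ of finite rank, $\|\mathcal M_TX-X\|_{\HS}\to0$ by \eqref{filter} and dominated convergence. Such operators are dense in the Macaev norm, because $\sum_ns_{n+m}/n\to0$ as $m\to\infty$. The convergence follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dense}]
Operators of finite rank and trace less than one are dense in $\mathfrak S_X$. Fix one, $\Sigma_0$. Consider the inner product $[f,f']:=\langle L_Xf,f'\rangle$ on $\HX$. With respect to it, fix a unit vector $w_0$ orthogonal to $\ran\Sigma_0$, let $\mathcal N$ be the orthogonal complement of $\ran\Sigma_0+\mathbb Rw_0$, and let $w_1,\dots,w_{M-1}\in\mathcal N$ be orthonormal. The discrete cosine transform
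\[
f_n:=M^{-1/2}\Big(w_0+\sqrt2\sum_{i=1}^{M-1}\cos\frac{\pi i(2n-1)}{2M}\,w_i\Big),\qquad1\le n\le M,
\]
is again orthonormal for $[\cdot,\cdot]$, and
\begin{equation}\label{bridge}
M^{-1/2}\sum_{n\le j}f_n=\frac jMw_0+\sum_{i=1}^{M-1}\frac{\sin(\pi ij/M)}{\sqrt2\,M\sin(\pi i/2M)}\,w_i .
\end{equation}
For $\alpha_1,\dots,\alpha_M\ge0$, put $\Sigma_T:=\Sigma_0+S_T^{-1}\sum_n\alpha_nf_n\otimes f_n$. Then $\Sigma_T\to\Sigma_0$ and $\Sigma_TL_Xf_n=S_T^{-1}\alpha_nf_n$. For the pair $(L_Y,\Sigma_T)$, recursion \eqref{mean} gives $\bar G_{T+1}f_n=F_T(S_T^{-1}\alpha_nL_Y)G^\dagger f_n$. Now $F_T(\lambda/S_T)\to1-e^{-\lambda}$ locally uniformly. By \eqref{bridge} with $j=M$,
\[
\|\bar G_{T+1}w_0\|\longrightarrow\Phi:=\Big\|M^{-1/2}\sum_n(I-e^{-\alpha_nL_Y})G^\dagger f_n\Big\| .
\]
Since $w_0$ is fixed, it suffices to make $\Phi$ arbitrarily large. In Cases 1 and 2, $L_Y$ is fixed and injective. In Case 3, we choose it close to a given operator.

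\emph{Case 1: $\ran(G^\dagger)^*\not\subset\G_X$.} Then $G^\dagger$ is unbounded for $[\cdot,\cdot]$, since otherwise it would factor through $L_X^{1/2}$. It remains unbounded on $\mathcal N$. Take $M=2$, $\alpha_2=0$, and $\alpha_1\to\infty$. Then $\Phi\to\|G^\dagger(w_0+w_1)\|/2$, which is as large as we wish.

In the other cases, $G^\dagger=X^*L_X^{1/2}$ with $X$ bounded, by the closed graph theorem. The closure of $L_X^{1/2}\mathcal N$ is the orthogonal complement of the finite-dimensional space $L_X^{1/2}(\ran\Sigma_0+\mathbb Rw_0)$. Let $\Pi$ be the projection onto this closure. The number $\Phi$ depends continuously on the vectors $x_i:=L_X^{1/2}w_i$, through $G^\dagger w_i=X^*x_i$. By approximation, we may thus use any orthonormal $x_1,\dots,x_{M-1}\in\ran\Pi$.

Let $(b_j)$ and $(y_i)$, with $1\le i,j<M$, be orthonormal systems in $\HY$ related by the orthogonal transform $y_i=\sqrt{2/M}\sum_j\sin(\pi ij/M)b_j$. Suppose that, along a sequence of choices with $M$ fixed,
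\begin{equation}\label{stair}
\langle Xy_i,x_i\rangle\to s_i\ge0,\qquad\big\|(I-e^{-\alpha_nL_Y})b_j-\mathbf 1\{n\le j\}b_j\big\|\to0 .
\end{equation}
Test the vector defining $\Phi$ against $M^{-1/2}\sum_jb_j$, and use \eqref{bridge}. We obtain
\[
\liminf\Phi\ge\sum_{i<M}\frac{s_i}{2M\sin(\pi i/2M)}-\|G^\dagger w_0\|\ge\frac1\pi\sum_{i<M}\frac{s_i}i-\|G^\dagger w_0\| .
\]
It remains to arrange \eqref{stair} for every $M$, with a sequence satisfying $\sum_is_i/i=\infty$.

\emph{Case 2: $X$ is not compact.} The norm of $\Pi X$ on the spectral subspace $\{L_Y\le\varepsilon\}$ stays bounded away from zero as $\varepsilon\to0$. We can therefore choose orthonormal vectors $b^{(l)}$ with $\inf_l\|\Pi Xb^{(l)}\|>0$, each a finite combination of eigenvectors with eigenvalues in an interval $[\underline\mu_l,\overline\mu_l]$, where $\overline\mu_{l+1}/\underline\mu_l\to0$. These vectors tend weakly to zero. After passing to a subsequence, $\|\Pi Xb^{(l)}\|\to s>0$ and $|\langle\Pi Xb^{(l)},\Pi Xb^{(l')}\rangle|\le1/l'$ for $l<l'$. Take
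\[
b_j:=b^{(l+M-j)},\qquad\alpha_n:=(\underline\mu_{l+M-n}\,\overline\mu_{l+M-n+1})^{-1/2},
\]
and let $(x_i)$ be the Gram--Schmidt orthonormalization of $(\Pi Xy_i)$. As $l\to\infty$, the Gram matrix of $(\Pi Xy_i)$ tends to $s^2I$. So \eqref{stair} holds with $s_i=s$.

\emph{Case 3: $X$ is compact and $\|X\|_{\Mac}=\infty$.} Fix $L_0\in\mathfrak S_Y$ of finite rank and trace less than one. Let $\Pi_0$ project onto $\ker L_0$. The operator $\Pi X\Pi_0$ differs from $X$ by finite rank, so its singular system $\Pi X\Pi_0y_i=s_ix_i$ has $\sum_is_i/i=\infty$. The $y_i$ determine vectors $b_j\in\ker L_0$. Put
\[
L_Y:=L_0+\sum_{j<M}\varepsilon^{2(M-j)}b_j\otimes b_j,\qquad\alpha_n:=\varepsilon^{-2(M-n)-1}.
\]
As $\varepsilon\to0$, we have $L_Y\to L_0$ and \eqref{stair} holds.
\end{proof}

\section{Proofs of Lemma \ref{gauss} and Propositions \ref{proj} and \ref{cut}}\label{appB}

We use the Jackson, Markov, and Nikolskii inequalities \cite{CQ,Sc}: for $g\in H^s$ and $Q\in\Pol_n$,
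\begin{equation}\label{poly}
\dist(g,\Pol_n)\lesssim n^{-s}\|g\|_{H^s},\quad\|Q'\|\lesssim n^2\|Q\|,\quad\|Q'\|_\infty\le n^2\|Q\|_\infty,\quad\|Q\|_\infty\lesssim n\|Q\| .
\end{equation}
The first also holds with $V_n$ in place of $\Pol_n$. Let $\ell_n$ be the orthonormal Legendre polynomials, so that $|\ell_n|\le\ell_n(1)=\sqrt{n+1/2}$. The operator $(\I g)(x):=\int_{-1}^xg$ is tridiagonal in this basis, with entries $O(n^{-1})$ in row $n$. We record three facts about $p_n$.

First, its leading coefficient is $\asymp2^n$. Indeed, the reciprocal of this coefficient is the least value of $\|\omega Q\|$ over monic $Q$ of degree $n$, which is comparable to the Legendre value.

Second, the matrices $(\int\omega^ap_m\ell_l)_{m,l}$, $a=0,1,2$, are almost banded. For $l>m$, we may subtract from $\omega^a$ any element of $\Pol_{l-m-1}$. For $m>l$, we write $\omega^a=\omega^2\omega^{a-2}$ and subtract from $\omega^{a-2}$ any element of $\Pol_{m-l-1}$. Both functions are entire, so polynomials approximate them faster than any geometric rate.

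Third, $p_n$ has parity $(-1)^n$, and
\begin{equation}\label{edge}
p_n(1)\asymp n^{1/2},\qquad n^{-1/2}p_m(1-s/n^2)\to e^\gamma J_0(\sqrt{2s}),
\end{equation}
locally uniformly in $s\ge0$, as $n\to\infty$ with $m-n$ fixed. Here $J_0$ is the Bessel function. To see this, note that $e_n(1)>0$ and
\[
2e_n(1)^2=\int(xe_n^2)'=1+2n-4\gamma\int x^2e_n^2 .
\]
The Mehler--Heine formula \cite[Theorem 8.1.1]{Sz} states that $\ell_l(1-s/l^2)/\ell_l(1)\to J_0(\sqrt{2s})$ locally uniformly. Insert it into the almost banded Legendre expansion of $e_m$. This gives $e_m(1-s/n^2)=e_m(1)J_0(\sqrt{2s})+o(n^{1/2})$, and \eqref{edge} follows.

\begin{proof}[Proof of Lemma \ref{gauss}]
(1) Expanding $e^{2\gamma xx'}$ shows, as in \cite{SHS}, that $\G$ consists of the functions $g=\omega\sum_ma_mx^m$ with
\begin{equation}\label{fock}
\|g\|_{\G}^2=2\sum_ma_m^2\frac{m!}{(2\gamma)^m}=2\sum_ma_m^2\,4^{-m}\delta_m^{-2}<\infty .
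\end{equation}
The coefficient of $x^{n-2i}$ in $\ell_n$ has modulus $\sqrt{n+1/2}\,2^{-n}\binom ni\binom{2n-2i}n\lesssim2^nn^i/i!$. Hence
\[
\|\omega\ell_n\|_{\G}^2\lesssim\delta_n^{-2}\sum_i\frac{(2\gamma n)^{2i}(n-2i)!}{i!^2\,n!}\le\delta_n^{-2}\sum_i\frac{(2e\gamma)^{2i}}{i!^2}\lesssim\delta_n^{-2}.
\]
Expanding $g/\omega$ in Legendre polynomials and using \eqref{decay} proves the first inequality.

The integral $\int x^m\ell_n$ vanishes unless $m=n+2i$ with $i\ge0$. In that case, Rodrigues' formula gives
\[
\int x^m\ell_n=\frac{\sqrt{n+1/2}\;2^{n+1}\,m!\,(n+i)!}{i!\,(2n+2i+1)!}\lesssim2^{-m}\binom mi .
\]
By the Cauchy--Schwarz inequality and $n!\,(n+2i)!\le4^i(n+i)!^2$,
\[
\frac{\langle g/\omega,\ell_n\rangle^2}{\|g\|_{\G}^2}\lesssim\sum_i\delta_{n+2i}^2\binom{n+2i}i^2=\delta_n^2\sum_i\frac{(\gamma/2)^{2i}\,n!\,(n+2i)!}{i!^2(n+i)!^2}\lesssim\delta_n^2 .
\]
Summing the tail proves the second inequality. The two inequalities and the min--max principle give $\mu_j\asymp\delta_j^2$.

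(2) By (1),
\[
\mu_j\langle\psi_j,e_m\rangle^2\le\langle Le_m,e_m\rangle\lesssim\delta_m^2,\qquad\mu_j^{-1}\langle\psi_j,e_m\rangle^2\le\|e_m\|_{\G}^2\lesssim\delta_m^{-2}.
\]
Thus $|\langle\psi_j,e_m\rangle|\lesssim\min\{\delta_j/\delta_m,\delta_m/\delta_j\}$. By \eqref{decay}, this matrix is almost banded, and $\|\psi_j-e_j\|\to0$ after a choice of signs. The operator $\Gamma$ is symmetric and maps $\Pol_n$ into $\Pol_{n+2}$, so it is pentadiagonal in the Legendre basis. By \eqref{poly} and duality, $\|\Gamma\ell_n\|\lesssim n^{-2}$. Changing bases shows that $(j^2\Gamma_{jm})$ is almost banded.

Since $\Gamma:L^2\to H^1$ is compact, $\|\Gamma\psi_j\|_{H^1}\to0$. Therefore $(\Gamma\psi_j/\omega)''=-p_j+o(1)$ in $L^2$. Up to an element of $V_1$, we get $\Gamma\psi_j=-\omega\I^2p_j+h_j$ with $\|h_j\|_{H^2}\to0$. By \eqref{poly}, $\dist(h_j,V_{j+1})=o(j^{-2})$. Comparing leading coefficients gives $\langle\omega\I^2p_j,e_{j+2}\rangle\asymp j^{-2}$. Both remaining claims follow.
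\end{proof}

\begin{proof}[Proof of Proposition \ref{proj}]
Rescaling $\Sigma$ only changes constants, so let $c_\Sigma=1$. Let $H^{-\tau}$ be the dual of $H_0^\tau$. We have $\langle\Sigma g,\chi\rangle_{\C}=\langle g,\chi\rangle$ for $\chi\in\C$, and $\|\cdot\|_\Sigma$ is dual to $\|\cdot\|_{\C}$. Hence $\|g\|_{H^{-\tau}}\lesssim\|g\|_\Sigma$, and \eqref{poly} gives the first claim of (1).

Every $w\in V_n$ can be written as $\omega Q^{(\tau)}$ with $Q\in\Pol_{n+\tau}$ and $Q\perp\Pol_{\tau-1}$. Testing $w$ against $\I^\tau Q/\omega\in H_0^\tau$ and using \eqref{poly} gives
\begin{equation}\label{inverse}
\|Q\|\lesssim\|w\|_{H^{-\tau}},\qquad\|w\|\lesssim n^{2\tau}\|w\|_{H^{-\tau}} .
\end{equation}
The other claims are clear for bounded $n$, so let $n$ be large. In (2) we may assume $g\perp V_n$. Put $\beta:=\beta_n(g)$, so that $\|g\|\le n^{1/2}\beta$. We compare $g-P_ng$ with an explicit residual $\omega E^{(\tau)}$.

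\emph{Step 1: the explicit residual.} Let $(\cdot,\cdot)$ be the inner product of $L^2(\omega^2\mathrm dx)$, and let $\Pi_m$ be the corresponding projection onto $\Pol_m$. For $0\le i\le\tau$, put
\[
U_i:=\I^{\tau-i}(g/\omega),\qquad n_i:=n+\tau-i,\qquad E_i:=U_i-\Pi_{n_i}U_i,\qquad E:=E_0 .
\]
Then $g-\omega E^{(\tau)}\in V_n$, and $\|E_i\|\lesssim n^{i-\tau}\|g\|\le n^{i+1/2-\tau}\beta$. For $i<\tau$ and $m\le n_i+1$, integration by parts gives
\begin{equation}\label{parts}
(E_i',p_m)=\big[\omega^2E_ip_m\big]_{-1}^1+4\gamma(E_i,xp_m).
\end{equation}
For $m=n_i$ and $m=n_i+1$, the left side equals $(U_{i+1},p_m)$. Passing through the Legendre basis, with the almost banded matrices above, we find
\[
|(U_{i+1},p_m)|\lesssim n^{i+1-\tau}\sum_l2^{-|l-m|}|\hat g_l|\lesssim n^{i+1-\tau}\beta .
\]
These two values of $m$ have opposite parity, so \eqref{parts} and \eqref{edge} give $|E_i(\pm1)|\lesssim n^{i+1/2-\tau}\beta$.

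For $m<n_i$, the last term of \eqref{parts} vanishes. Hence the polynomial $Z_i:=\Pi_{n_i-1}E_i'$ satisfies $\|Z_i\|\lesssim n^{i+3/2-\tau}\beta$. Since $E_i'=E_{i+1}+Z_i$, we have $E^{(i)}=E_i+\sum_{l<i}Z_l^{(i-1-l)}$. Now \eqref{poly} yields
\begin{equation}\label{model}
\|E^{(\tau)}\|\lesssim n^{\tau-1/2}\beta,\qquad|E^{(i)}(\pm1)|\lesssim n^{2i+1/2-\tau}\beta\quad(i<\tau).
\end{equation}

\emph{Step 2: a trace inequality.} We claim that, for $z\in H^\tau$ with $z\perp\Pol_n$,
\begin{equation}\label{trace}
|z^{(\tau-1-i)}(\pm1)|\lesssim n^{-2i-1}\|z\|_{H^\tau}\qquad(i<\tau).
\end{equation}
Let $m:=\lfloor n/\tau\rfloor$, and let $\mathsf T_m$ be the Chebyshev polynomial. For $l<\tau$, define
\[
Q_l(x):=\big(m^2(1-x)\big)^l\Big(\frac{(1+x)(1-\mathsf T_m(x))}{2m^2(1-x)}\Big)^{\tau}\in\Pol_{n+\tau}.
\]
Since $|Q_l|\lesssim(1+m^2(1-x))^{-1}$, we have $\|Q_l\|\lesssim m^{-1}$ and $\|Q_l\|_\infty\lesssim1$. The matrix $(m^{-2i}Q_l^{(i)}(1))_{i,l<\tau}$ is bounded by \eqref{poly}. It is triangular with diagonal $(-1)^ll!$, so its inverse is bounded too. Thus, for each $i<\tau$, some combination $Q$ of the $Q_l$ satisfies $\|Q\|\lesssim n^{-2i-1}$, together with $Q^{(l)}(1)=\mathbf 1\{l=i\}$ and $Q^{(l)}(-1)=0$ for $l<\tau$. Integrating $\int Q^{(\tau)}z=0$ by parts gives $|z^{(\tau-1-i)}(1)|=|\int Qz^{(\tau)}|$. This proves \eqref{trace} at $1$, and reflection proves it at $-1$.

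\emph{Step 3: comparison.} Put $\tilde v:=(-1)^\tau\I^\tau(\omega^2E)/\omega$. Since $\omega^2E\perp\Pol_{n+\tau}$, we have $\tilde v\in H_0^\tau$ and $\tilde v\perp V_n$. Hence $\|\tilde v\|\lesssim n^{-\tau}\|\tilde v\|_{H^\tau}$. By interpolation,
\[
\|\tilde v\|_{H^{\tau-1}}\lesssim n^{-1}\|\tilde v\|_{H^\tau}\lesssim n^{-1}\|E\|\lesssim n^{-\tau-1/2}\beta .
\]
For $\chi\in\C$, integration by parts gives
\[
\langle\omega E^{(\tau)},\chi\rangle=\int\omega^{-2}(\omega\tilde v)^{(\tau)}(\omega\chi)^{(\tau)}+\sum_{i<\tau}(-1)^{\tau-1-i}\big[E^{(i)}(\omega\chi)^{(\tau-1-i)}\big]_{-1}^1 .
\]
Expand the integral by Leibniz's rule. In each lower-order term containing $\tilde v^{(\tau)}$, integrate by parts once; no boundary term arises, because $\tilde v\in H_0^\tau$. By Assumption \ref{a2}, the integral equals $\langle\tilde v,\chi\rangle_{\C}+O(\|\tilde v\|_{H^{\tau-1}}\|\chi\|_{H^\tau})$. The sum of boundary terms vanishes if $\chi\in H_0^\tau$. If $\chi\perp V_n$, it is $O(n^{-\tau-1/2}\beta\|\chi\|_{H^\tau})$ by \eqref{model} and \eqref{trace}.

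Put $v:=\Sigma(g-P_ng)$, which is orthogonal to $V_n$, and $w:=g-P_ng-\omega E^{(\tau)}\in V_n$. For both kinds of $\chi$, we have shown that
\[
|\langle w,\chi\rangle-\langle v-\tilde v,\chi\rangle_{\C}|\lesssim n^{-\tau-1/2}\beta\,\|\chi\|_{H^\tau}.
\]
The choice $\chi=v-\tilde v\perp V_n$ gives $\|v-\tilde v\|_{\C}\lesssim n^{-\tau-1/2}\beta$. Letting $\chi$ range over $H_0^\tau$ then gives
\begin{equation}\label{compare}
\|g-P_ng-\omega E^{(\tau)}\|_{H^{-\tau}}\lesssim n^{-\tau-1/2}\beta .
\end{equation}
Together with \eqref{inverse} and \eqref{model}, this proves (2).

\emph{Step 4: the functions $\phi_n$.} Apply Steps 1--3 to $g=e_n$, with $n-1$ in place of $n$. Then $\beta\asymp1$ and $g-P_{n-1}g=b_n\phi_n$, where $0<b_n=\langle e_n,\phi_n\rangle_\Sigma\lesssim n^{-\tau}$. Comparing leading coefficients gives $E=c_np_{n+\tau}$ with $c_n\asymp n^{-\tau}$. Since $\langle\omega E^{(\tau)},\tilde v\rangle=c_n^2$ and $\|\tilde v\|_{H^\tau}\lesssim c_n$, inequality \eqref{compare} gives $b_n\gtrsim\|b_n\phi_n\|_{H^{-\tau}}\gtrsim n^{-\tau}$. This completes (1), and (2) now gives the upper bound in (3). With $\kappa_n:=c_n/b_n\asymp1$, we also have
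\begin{equation}\label{shape}
\|\phi_n-\kappa_n\omega p_{n+\tau}^{(\tau)}\|_{H^{-\tau}}\lesssim n^{-1/2}.
\end{equation}

For the lower bound, take $\zeta\in C_c^\infty(0,\infty)$ with $\|\zeta^{(\tau)}\|=1$, and put
\[
\chi_\pm(x):=n^{1-2\tau}\frac{\zeta(n^2(1\mp x))}{\omega(x)},\qquad\mathcal J(\zeta):=e^\gamma\int_0^\infty J_0(\sqrt{2s})\,\zeta^{(\tau)}(s)\,\mathrm ds .
\]
For large $n$, we have $\chi_\pm\in H_0^\tau$ and $\|(\omega\chi_\pm)^{(\tau)}\|=1$. So $\|\chi_\pm\|_{H^\tau}$ is bounded independently of $\zeta$, while $\|\chi_\pm\|\le C_\zeta n^{-2\tau}$. For $m=n-1$ and $m=n$, integration by parts and \eqref{edge} give
\[
\langle\omega p_{m+\tau}^{(\tau)},\chi_\pm\rangle=(\pm1)^mn^{-1/2}\big(\mathcal J(\zeta)+o(1)\big).
\]
By \eqref{shape}, there are constants $c,C>0$, independent of $\zeta$, such that
\[
\max_\pm|\langle a\phi_n+a'\phi_{n-1},\chi_\pm\rangle|\ge(|a|+|a'|)\,n^{-1/2}\big(c|\mathcal J(\zeta)|-C-o(1)\big).
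\]
The functional $\mathcal J$ is unbounded over the allowed $\zeta$. Otherwise, by the Riesz theorem, $J_0(\sqrt{2s})$ would be a polynomial plus an element of $L^2(0,\infty)$. This is impossible, because $J_0(z)\to0$ as $z\to\infty$ and $\int_0^\infty J_0(z)^2z\,\mathrm dz=\infty$. Fix $\zeta$ with $c|\mathcal J(\zeta)|\ge C+1$, and divide by $\|\chi_\pm\|$. This proves (3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{cut}]
(1) The isometry $g\mapsto\Sigma^{1/2}g$ carries $L\Sigma$ to the nonnegative contraction $\Sigma^{1/2}L\Sigma^{1/2}$. So $\F$ is a symmetric contraction. Since $\phi_m$ is $\Sigma$-orthogonal to $V_{m-1}$, Proposition \ref{proj}(1) and Lemma \ref{gauss}(1) give
\[
\langle L\Sigma\phi_m,\phi_m\rangle_\Sigma=\sup_{\|h\|_{\G}\le1}\langle h,\phi_m\rangle_\Sigma^2\lesssim m^{-2\tau}\sup_{\|h\|_{\G}\le1}\dist(h,V_{m-1})^2\lesssim\nu_m .
\]
The first and third inequalities now follow from \eqref{filter} and Jensen's inequality.

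For the second, write $\phi_m=\omega Q^{(\tau)}$ as in \eqref{inverse}, so that $\|Q\|\lesssim1$. By \eqref{fock}, $\|\omega Q'\|_{\G}^2\le2\gamma(\deg Q)\|\omega Q\|_{\G}^2$ for every polynomial $Q$. Hence $\|\phi_m\|_{\G}^2\lesssim m^\tau\delta_{m+\tau}^{-2}\asymp\nu_m^{-1}$. With $A:=L^{1/2}\Sigma L^{1/2}$, inequality \eqref{filter} gives
\[
\|(I-\F)\phi_m\|_\Sigma^2=\big\|A^{1/2}(I-F_t(\mu A))L^{-1/2}\phi_m\big\|^2\le\frac{\|\phi_m\|_{\G}^2}{S_t\mu}\lesssim\xi_m^{-1}.
\]
Finally, $F_t(0)=0$ implies $\F g\in\G$. Thus $\|\F g-P_m\F g\|\lesssim m^{\tau-1/2}\delta_{m+1}\|\F g\|_{\G}\to0$.

(2) By (1) and \eqref{decay}, $\|(\F-P_n)\phi_m\|_\Sigma\le C_RR^{-|m-n|}$ for every $R>1$. Since $\F-P_n$ is symmetric and $R$ is arbitrary,
\[
|\langle(\F-P_n)\phi_l,\phi_m\rangle_\Sigma|\le C_RR^{-|l-n|-|m-n|}.
\]
Proposition \ref{proj}(3) gives $\|\phi_m\|\lesssim(1+|m-l|)^{2\tau}\|\phi_l\|$. Also, $\langle g,\phi_l\rangle_\Sigma\phi_l=(P_l-P_{l-1})g$. Expanding $(\F-P_n)g$ in $(\phi_m)$, we obtain
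\[
\|g-\F g\|\lesssim\sum_{l\ge-1}4^{-|l-n|}\|g-P_lg\|\lesssim\sum_{l\ge-1}4^{-|l-n|}\,l^{\tau-1/2}\beta_l(g).
\]
Since $\dist(g,V_l)\le\dist(g,V_n)+\sum_{l<m\le n}|\hat g_m|$,
\[
\beta_l(g)\lesssim2^{|l-n|}\sum_m2^{-|m-n|}|\hat g_m|+l^{-1/2}\dist(g,V_n).
\]
Summing over $l$ and applying the Cauchy--Schwarz inequality proves (2).
\end{proof}

\end{document}
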